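\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bbox}{\hfill $\Box$\medskip}
\newcommand{\pf}{\noindent {\it Proof:} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\begin{document}
\title{{\bf Exact tail asymptotics for Hoeffding's statistic under every cycle type}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=\sum_{i=1}^n a_{i\pi(i)}$, where the array is bounded and $\pi$ is
uniform over the permutations of an arbitrary cycle type. We prove that for
$\theta$ in any bounded interval
\[
\E[e^{\theta Y}]=e^{\Lambda(\theta)}D(\theta)^{-1/2}\bigl(1+O(1/n)\bigr),
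\]
uniformly in the array and the cycle type, where $\Lambda$ is the minimum of
an explicit convex function and $D$ is a determinant of its Hessian. When the
variance $\sigma^2$ of $Y$ diverges, we obtain its tail probabilities up to a
factor $1+o(1)$ at deviations $o(\sigma^2)$. At all deviations reached by a
bounded exponential tilt we obtain them up to a bounded factor, which is
$1+o(1)$ under a nonlattice condition. The same results hold for every
permutation statistic made of bounded terms of bounded range and, for small
$\theta$, of bounded terms along any graph of bounded degree. As a further
consequence, the partition function of perfect matchings in a complete
$k$-uniform hypergraph with comparable positive weights is determined with
relative error $O(1/n)$.
\end{abstract}

\section{Introduction}
The statistic of \cite{hoe51},
\begin{equation}\label{hoeff}
Y=\sum_{i=1}^n a_{i\pi(i)},
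\end{equation}
has long served as a test case for concentration of measure under dependence,
and its tail probabilities are the $p$-values of many permutation tests. For
uniform $\pi$, \cite{chatterjee} bounded these tails by Stein's method of
exchangeable pairs. \cite{gi} used zero bias couplings to obtain Bernstein
type bounds with the true variance $\sigma^2$, and for symmetric arrays they
also treated fixed point free permutations whose distribution depends only on
the cycle type. Later inequalities for the uniform case appear in
\cite{albert} and \cite{aps}. At deviations of order $\sigma^2$ such bounds
generally miss the true probability by a factor exponential in $\sigma^2$.
Here we ask what that probability is.

Several parts of the answer are known. A bounded zero bias coupling makes the
normal approximation accurate in ratio at deviations $o(\sigma^{4/3})$, by
\cite{cfs}. For uniform $\pi$ and arrays sampled from a continuous function,
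\cite{mukherjee} found the exponential growth rate of the moment generating
function. Saddlepoint approximations were given by \cite{robinson} for one and
two sample permutation tests, and sharp large deviations by \cite{bbr} for the
number of descents. The result closest to ours is the determinantal
approximation of \cite{mccullagh} to the permanent of a doubly stochastic
matrix, which amounts to a formula for $\E[e^{\theta Y}]$ when $\pi$ is
uniform. For a single cycle the moment generating function counts weighted
Hamilton cycles. These can be expressed through permanents and determinants,
see Proposition 6 of \cite{io}, and \cite{dw} have recently found the exact
asymptotics of their maximal number in a tournament. We know of no comparable
reduction for a general cycle type. When all cycles have length three, for
instance, the problem is to count weighted perfect matchings in a hypergraph,
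where the estimate of \cite{bs} is accurate to a factor $n^{O(1)}$.

We give one formula that covers all cycle types, for bounded arrays and
bounded $\theta$, with relative error $O(1/n)$. The array need not be
symmetric and fixed points are allowed. When $\sigma^2\to\infty$ the formula
leads to analogues of the theorems of Cram\'er and of \cite{br}. It holds in
fact for a large class of statistics that are local functions of a uniform
permutation.

The proof shows that the proposed formula satisfies, up to $O(n^{-2})$, the
recursion obtained by revealing one value of the permutation. Induction on a
minimum over scalings comes from the treatment of the van der Waerden bound by
\cite{gurvits}, and the strategy of testing a guessed formula against a
contracting recursion was used by \cite{lw} to enumerate graphs. What drives
the argument here is an exact cancellation of the terms of order $1/n$, given
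in Lemma \ref{step}.

Section \ref{main} states Theorem \ref{thm}, Section \ref{appl} specializes it
to \eqref{hoeff} and to hypergraph matchings, and Section \ref{proofs}
contains its proof.

\section{Main Result}\label{main}
Write $[n]=\{1,\ldots,n\}$, let $\one$ be the vector of ones, and put
$J=\one\one^T$. Let $\Gamma$ be a graph on $[n]$, whose vertices we call
sites, and view $x\in[n]^n$ as giving the label $x_u$ to the site $u$. Call
$y:[n]^n\to\mathbb{R}$ {\it $(\Gamma,K)$-local} if, whenever $x$ and $x'$
agree off a site $u$, the difference $y(x)-y(x')$ is at most $K$ in absolute
value and is determined by $x_u,x_u'$ and the labels of the neighbors of $u$.
We study
\[
Y=y(\gamma(1),\ldots,\gamma(n)),\qquad \mbox{$\gamma$ uniform on $S_n$,}
\]
under the following condition, in which $d\ge2$ is an integer and
$K,\Theta>0$.

\begin{condition}\label{cond}
The function $y$ is $(\Gamma,K)$-local for a graph $\Gamma$ of maximum degree
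at most $d$, and either

(i) the sites can be numbered so that neighbors differ by at most $d$, or

(ii) $K\Theta\le 1/(4d^4)$.
\end{condition}

Case (i) places no restriction on $K$ or $\Theta$. It includes all sums
$\sum_u a_u(\gamma(u),\ldots,\gamma(u+r))$ with $r$ fixed and the functions
$a_u$ bounded. Case (ii) includes sums of bounded terms
$a_{uv}(\gamma(u),\gamma(v))$ over the edges of any graph of bounded degree.

Let $X_1,\ldots,X_n$ be independent and uniform on $[n]$, and let
$N_j=\#\{u:X_u=j\}$. Define
\begin{equation}\label{Psi}
\Psi(\theta,h)=\log\E\exp\Bigl(\theta y(X)+\sum_{j=1}^n h_j(N_j-1)\Bigr),
\qquad \Lambda(\theta)=\min_{h\in\mathbb{R}^n}\Psi(\theta,h).
\end{equation}
The minimizer exists and is unique up to adding a multiple of $\one$. Let
$\Sigma(\theta)$ be the Hessian of $\Psi$ in $h$ at the minimizer, which is
the covariance matrix of $N$ under the corresponding tilted law, and set
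\[
D(\theta)=\det\bigl(\Sigma(\theta)+J/n\bigr).
\]
Finally, let $\Delta$ be the change in $Y$ when the labels at two sites,
chosen uniformly and independently of each other and of $\gamma$, are
exchanged, and put $q(s)=\E[1-\cos(s\Delta)]$. The standard normal
distribution function is denoted by $\Phi$.

\begin{theorem}\label{thm}
Assume Condition \ref{cond}.

(a). There is a constant $C$ depending only on $d,K,\Theta$ such that for all
$n$ and all $|\theta|\le\Theta$ we have $1/C\le D(\theta)\le C$ and
\begin{equation}\label{mgf}
\Bigl|\log\E[e^{\theta Y}]-\Lambda(\theta)+\frac12\log D(\theta)\Bigr|
\le\frac Cn .
\end{equation}
In particular $\PP(Y\ge t)\le Ce^{\Lambda(\theta)-\theta t}$ for all $t$ and
all $\theta\in[0,\Theta]$.

(b). Consider a sequence of such statistics, with $d,K,\Theta$ fixed, for
which $\sigma^2=\Var(Y)\to\infty$. Let $\theta=\theta_n\in[0,\Theta]$ be
arbitrary, and put $t=\Lambda'(\theta)$ and $v=\Lambda''(\theta)$. Then
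$\Lambda''(0)/\sigma^2\to1$, the ratio $v/\sigma^2$ stays between positive
constants for large $n$, and
\begin{equation}\label{tail}
\PP(Y\ge t)=\frac{e^{\Lambda(\theta)-\theta t}}{\sqrt{D(\theta)}}\,
e^{\theta^2v/2}\bigl(1-\Phi(\theta\sqrt v)\bigr)\,e^{\epsilon_n}
\quad\mbox{with}\quad |\epsilon_n|\le4K\theta+o(1).
\end{equation}

(c). In the setting of (b), if
\begin{equation}\label{nonlattice}
\inf_{a\le s\le b}\frac{nq(s)}{\log\sigma}\to\infty
\end{equation}
for all $0<a<b$, then $\epsilon_n\to0$. If instead $Y$ is integer valued, $t$
is an integer and \eqref{nonlattice} holds for all $0<a<b\le\pi$, then
\begin{equation}\label{lattice}
\PP(Y=t)=\frac{e^{\Lambda(\theta)-\theta t}}{\sqrt{2\pi vD(\theta)}}\,(1+o(1)).
\end{equation}
\end{theorem}

Left tails follow on replacing $y$ by $-y$. To see which values of $t$ are
covered, note that $\Lambda'(0)=\E[y(X)]=\E[Y]+O(1)$, by the decomposition
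\eqref{decomp} below, and that $\Lambda'(\theta)-\Lambda'(0)$ has order
$\theta\sigma^2$. Thus \eqref{tail} has relative error $o(1)$ at deviations
$o(\sigma^2)$ with no arithmetic assumption. In case (i) it also reaches
throughout the interior of the large deviation range. Indeed, suppose that
$\PP(Y\ge t+\delta n)\ge e^{-\beta n}$ for fixed $\beta,\delta>0$, and take
$\Theta=(\beta+1)/\delta$. Then part (a) and the inequality
$\Lambda(\Theta)\le\Theta\Lambda'(\Theta)$ give $t\le\Lambda'(\Theta)$ for
large $n$.

\begin{remark}
The law of $Y$ is that of $y(X)$ given $N=\one$, and \eqref{mgf} says that
under the tilted law the event $N=\one$ has probability
$(n!/n^n)D(\theta)^{-1/2}e^{O(1/n)}$. A normal approximation to $N$ would
produce the same determinant, with a prefactor that is wrong by an exponential
amount. Formula \eqref{lattice} has the form of the double saddlepoint
approximation to a conditional law, see \cite{skovgaard}. In that theory the
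number of conditioning variables is fixed, while here there are $n-1$ of them
for $n$ observations.
\end{remark}

\begin{remark}
The constants in Theorem \ref{thm} are not explicit, and since $K$ and
$\Theta$ are finite, it covers neither vanishing weights nor deviations that
require an unbounded tilt. The inequalities of \cite{gi} have explicit
constants and apply however large $t$ is, so in these respects they are not
superseded.
\end{remark}

\section{Hoeffding's statistic and hypergraph matchings}\label{appl}
In the first two subsections $(a_{ij})$ is any real array with
$|a_{ij}|\le K/4$.

\subsection{Uniform permutations}
For uniform $\pi$ take $y(x)=\sum_u a_{ux_u}$ and let $\Gamma$ have no edges.
Then
\[
\Psi(\theta,h)=\sum_{i=1}^n\log\Bigl(\frac1n\sum_{j=1}^n
e^{\theta a_{ij}+h_j}\Bigr)-\sum_{j=1}^nh_j .
\]
At the minimizer, the matrix $P$ obtained by normalizing the rows of
$(e^{\theta a_{ij}+h_j})$ is doubly stochastic, and
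$D(\theta)=\det(I-P^TP+J/n)$. In this case \eqref{mgf} is the formula of
\cite{mccullagh}, who derived it by a series expansion under weaker
assumptions on the entries. Our proof does not use his result. Parts (b) and
(c) supply the corresponding tails.

\subsection{Permutations of arbitrary cycle type}
A cycle type is a vector $f=(f_1,\ldots,f_n)$ of nonnegative integers with
$\sum_k kf_k=n$. Let $Y_f$ be the statistic \eqref{hoeff} when $\pi$ is
uniform over the permutations having $f_k$ cycles of length $k$ for each $k$.
Put
\begin{equation}\label{Psif}
\Psi_f(\theta,h)=\sum_{k=1}^nf_k\log\tr(B^k)-\sum_{j=1}^nh_j,
\quad\mbox{where}\quad B_{ij}=\frac1n\,e^{\theta a_{ij}+h_j},
\end{equation}
and form $\Lambda_f$ and $D_f$ from $\Psi_f$ as in Section \ref{main}.

\begin{theorem}\label{cyc}
For every $\Theta>0$, the conclusions of Theorem \ref{thm} hold for $Y_f$,
with $\Lambda_f$ and $D_f$, under the hypotheses on the variance and on $q$
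stated there. The constants depend only on $K$ and $\Theta$, and $f$ may vary
arbitrarily with $n$. If the distribution of $\pi$ is constant on cycle type
and gives probability $\rho_f$ to type $f$, then uniformly for
$|\theta|\le\Theta$,
\[
\E[e^{\theta Y}]=\bigl(1+O(1/n)\bigr)\sum_f\rho_f\,
e^{\Lambda_f(\theta)}D_f(\theta)^{-1/2}.
\]
\end{theorem}

\pf Fix $\tau$ of type $f$. For uniform $\gamma$ the permutation
$\gamma\tau\gamma^{-1}$ is uniform over type $f$, so we may take
$y(x)=\sum_u a_{x_ux_{\tau(u)}}$. This function is $(\Gamma,K)$-local for the
graph joining $u$ to $\tau(u)$. List the cycles of $\tau$ one after another,
writing the cycle $(c_1,\ldots,c_k)$ in the order
$c_1,c_k,c_2,c_{k-1},\ldots$. Neighbors are then at most two places apart, so
case (i) of Condition \ref{cond} holds with $d=2$. The expectation in
\eqref{Psi} factors over the cycles, and a cycle of length $k$ contributes
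$\tr(B^k)$, which gives \eqref{Psif}. The last claim follows by averaging,
since the error is uniform in $f$. \bbox

Here $\Delta$ is the change in $Y_f$ when $\pi$ is conjugated by a random
transposition.

\begin{remark}
The bound of \cite{gi} is the same for all types with $f_1=f_2=0$, but the
true tails are not. Let $a_{ij}=s_is_j$, where half of the $s_i$ equal $1$ and
half equal $-1$, and write $T=\tanh\theta$. By symmetry $h=0$ is a minimizer,
and $\Sigma$ is the identity on the orthogonal complement of $\one$ and $s$.
The remaining eigenvalue is computed from the correlations
$(T^l+T^{k-l})/(1+T^k)$ of signs $l$ steps apart on a cycle of length $k$.
This gives
\[
\Lambda_f(\theta)=n\log\cosh\theta+\sum_kf_k\log(1+T^k),\qquad
D_f(\theta)=e^{2\theta}\sum_k\frac{kf_k}{n}\,\frac{1-T^k}{1+T^k}.
\]
When all cycles have length three, $\sigma^2\sim n$, and by \eqref{tail} the
limit of $-n^{-1}\log\PP(Y_f\ge nx)$ is $x^2/2-x^3/3+O(x^4)$ for small $x>0$.
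Bernstein's inequality for independent summands bounded by one has the larger
exponent $x^2/(2+2x/3)=x^2/2-x^3/6+O(x^4)$. Some of the loss in constants
observed by \cite{gi} is therefore unavoidable.
\end{remark}

\subsection{Partitions into blocks of equal size}
Fix $k\ge2$ and let $k$ divide $n$. Give each $k$-subset $S$ of $[n]$ a weight
$p_S$, with
\begin{equation}\label{stoch}
\sum_{S\ni j}p_S=1\quad\mbox{for all $j$},\qquad\mbox{and}\qquad
1/\beta\le n^{k-1}p_S\le\beta\quad\mbox{for all $S$}.
\end{equation}
\cite{bs} showed that any positive weights with bounded ratios can be brought
to this form by scaling at the vertices, and that the sum in the next theorem
is $e^{-n(k-1)/k}$ to within a factor $n^{O(1)}$. The case $k=2$ corresponds
to fixed point free involutions.

\begin{theorem}\label{hyper}
Assume \eqref{stoch}, and let $Q_{jl}=\sum_{S\supset\{j,l\}}p_S$, so that
$Q_{jj}=1$. As $n\to\infty$ with $k$ and $\beta$ fixed,
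\[
\sum_{\mathcal M}\prod_{S\in\mathcal M}p_S
=\frac{k\,e^{-n(k-1)/k}}{\sqrt{\det Q}}\,\bigl(1+O(1/n)\bigr),
\]
where $\mathcal M$ runs over the partitions of $[n]$ into sets of size $k$.
\end{theorem}

\pf Split the sites into consecutive blocks of size $k$. Let $e^{y(x)}$ be a
product over blocks, a block contributing $n^{k-1}p_S/(k-1)!$ when its labels
are distinct and form the set $S$, and $1$ otherwise. Case (i) of Condition
\ref{cond} holds with $d=k$, and we take $\theta=1$. Let
$\delta=\binom k2/n+O(n^{-2})$ be the chance of a repetition among $k$
independent uniform labels.

Under the tilted law with $h=0$ the blocks are independent. Each has label set
$S$ with probability $(k/n)p_S/(1+\delta)$, and is otherwise uniform over the
tuples with a repetition. By \eqref{stoch} all $N_j$ have mean one, so $h=0$
is a minimizer and
\[
\Lambda(1)=\frac nk\log(1+\delta)=\frac{k-1}2+O(1/n).
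\]
For a uniform tuple with a repetition, the sum of the squared multiplicities
of the labels has mean $k+2+O(1/n)$. By symmetry, therefore,
$(1+\delta)\Sigma=Q+\delta\alpha I$ on $\one^\perp$, where
$\alpha=(k+2)/k+O(1/n)$. Lemma \ref{saddle} shows that the inverse of $\Sigma$
on $\one^\perp$ has bounded norm and trace $n+O(1)$. Since $Q\one=k\one$,
\[
\log\frac{\det Q}k=\log D(1)+\delta n(1-\alpha)+O(1/n)
=\log D(1)-(k-1)+O(1/n).
\]
Now \eqref{mgf} gives $\E[e^Y]=(k/\det Q)^{1/2}(1+O(1/n))$. On the other hand
$\E[e^Y]$ equals the required sum multiplied by
$(n/k)!\,(kn^{k-1})^{n/k}/n!$, which is $k^{-1/2}e^{n(k-1)/k}(1+O(1/n))$ by
Stirling's formula. \bbox

\section{Proof of Main Result}\label{proofs}
Put $L=2K\Theta$. A {\it system} of size $m$ consists of $m$ sites, $m$
labels, a graph $\Gamma$ on the sites of maximum degree at most $d$, and a
$(\Gamma,L)$-local function $H$ of the assignments of labels to sites. We
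require that either (i) the sites are numbered so that neighbors differ by at
most $d$, or (ii) $L\le1/(2d^4)$. Then $H=\theta y$ is a system for all
$|\theta|\le2\Theta$. Throughout, positive constants $c,C$ and those implicit
in $O(\cdot)$ and $\asymp$ depend only on $d,K,\Theta$.

\subsection{Estimates when labels may repeat}
For $z\in(0,\infty)^m$ write $|z|=\sum_jz_j$ and
\[
\Xi(z)=\sum_{x\in[m]^m}e^{H(x)}\prod_uz_{x_u},\qquad F(z)=\log\Xi(z).
\]
Let $X$ have the law $\mu_z$ proportional to the summands, and let $N$ be its
vector of label counts. Since changing one label changes $H$ by at most $L$,
\begin{equation}\label{ellip}
\mu_z(X_u=j\mid X_{u'},\,u'\ne u)\asymp z_j/|z|.
\end{equation}
Likewise the joint law of a bounded number of labels, whether or not other
labels are conditioned on, is within a constant factor of the product of the
laws $z/|z|$.

The distance between sites $u,u'$ will mean $|u-u'|$ in case (i) and graph
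distance in case (ii). A ball of radius $r$ has at most $V(r)$ sites, where
$V(r)=2r+1$ and $V(r)=2d^r$ respectively.

\begin{lemma}\label{mix}
There is $\rho\in(0,1)$ with $\sum_r\rho^rV(r)^3\le C$ and the following
property. If $S,T$ are sets of at most $3(d+1)$ sites at distance $r\ge1$,
with $\max S<\min T$ in case (i), then for all $z$ and all assignments $a,b$,
\[
\Bigl|\frac{\mu_z(X_S=a,\,X_T=b)}{\mu_z(X_S=a)\,\mu_z(X_T=b)}-1\Bigr|\le C\rho^r .
\]
\end{lemma}

\pf In case (i) we use Doeblin's argument. Given $X_1,\ldots,X_u$, the law of
the later labels depends only on the last $d$ of those given, and changing
these alters it by a factor of at most $e^{2dL}$. For $u<\min T$ let $o_u$ be
the oscillation of $\mu_z(X_T=b\mid X_1,\ldots,X_u)$, which is nondecreasing
in $u$. The preceding facts give $o_{\min T-1}\le e^{2dL}\mu_z(X_T=b)$ and
$o_{u-d}\le(1-e^{-2dL})o_u$. Iterating down to $u=\max S$ proves the claim.

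In case (ii) the conditional law of $X_u$ given all other labels depends only
on the neighbors of $u$. It dominates $e^{-L}z/|z|$, so it varies by at most
$L$ in total variation. Dobrushin's comparison theorem
\citep[Theorem 8.20]{georgii} then shows that for a function $\phi$ of the
labels off $T$, with oscillation $o_u(\phi)$ in coordinate $u$, the mean
$\E[\phi\mid X_T=b]$ varies with $b$ by at most
$\sum_uo_u(\phi)(dL)^{{\rm dist}(u,T)}/(1-dL)$. For $r\ge2$ apply this to
$\phi=\mu_z(X_S=a\mid X_{S^c})$, which depends only on the neighbors of $S$
and is at most $C\mu_z(X_S=a)$. The claim follows with $\rho=1/(2d^3)$. For
$r=1$ it follows from \eqref{ellip}. \bbox

Call $u$ together with its neighbors the {\it window} of $u$. Given functions
$\phi_u$ of the labels in the window of $u$, give every site its own variables
$\eta_u\in\mathbb{R}$ and $z^{u}\in(0,\infty)^m$ and consider
\[
\widehat\Xi=\sum_x\exp\Bigl(H(x)+\sum_u\eta_u\phi_u(x)\Bigr)\prod_uz^u_{x_u}.
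\]
Derivatives are evaluated where all $\eta_u=0$ and all $z^u=z$. Assign the
size $1/|z|$ to each variable $z^u_j$ and the size $\|\phi_u\|_\infty$ to
$\eta_u$.

\begin{lemma}\label{cum}
For $1\le k\le4$, a derivative of $\log\widehat\Xi$ in $k$ variables belonging
to the sites $u_1,\ldots,u_k$ is bounded in absolute value by
$w(u_1,\ldots,u_k)$ times the product of their sizes, where $w$ is symmetric
and $\sum_{u_2,\ldots,u_k}w(u_1,\ldots,u_k)\le C$. If $k=3$ and all three
variables are of type $\eta$, the sizes may be replaced by
$\|\phi_u\|_{L^3(\mu_z)}$.
\end{lemma}

\pf For $I\subset[k]$ let $M(I)$ be the derivative of $\widehat\Xi$ in the
variables indexed by $I$, divided by $\widehat\Xi$. The derivative of the
logarithm is
\begin{equation}\label{partitions}
\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}M(I),
\end{equation}
a sum over the partitions of $[k]$. If $I$ contains two variables of type $z$
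at the same site, then $M(I)=0$. Otherwise $M(I)$ is the mean of a product
having a factor $\phi_u(X)$ for each $\eta_u$ and a factor
$\one(X_u=j)/z_j$ for each $z^u_j$. The mean absolute value of this product is
at most $C$ times the product of the sizes, by \eqref{ellip}, or by H\"older's
inequality for the last assertion.

Let $r$ be the largest distance between two nonempty groups into which
$u_1,\ldots,u_k$ can be split, with $r=0$ if $k=1$. In case (i) it is attained
with one group to the left of the other. If $r>2d$, apply Lemma \ref{mix} to
the unions of the windows in the two groups. It shows that each $M(I)$ factors
across the split, with an error of at most $C\rho^r$ times the product of the
sizes. Since \eqref{partitions} vanishes under exact factorization, we may
take $w=C\rho^r$, a choice that also serves for $r\le2d$. Given $u_1$ and a
finite $r$ there are at most $CV(r)^3$ possible tuples, as the sites are
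connected by links of length at most $r$. \bbox

Fix a site $u$. For a label $i$ put
\[
\Xi_i(z)=\sum_{x:\,x_u=i}e^{H(x)}\prod_{u'\ne u}z_{x_{u'}},\qquad
g_i=\log\frac{\Xi_i}{\Xi},\qquad p_i(z)=\mu_z(X_u=i)=z_ie^{g_i(z)}.
\]
We have $\partial/\partial z_j=\sum_{u'}\partial/\partial z_j^{u'}$ and
$e^{g_i}=\partial\log\widehat\Xi/\partial z_i^u\asymp1/|z|$. Hence Lemma
\ref{cum} gives, for partial derivatives of order $k$,
\begin{equation}\label{derivs}
\partial^kF(z)=O(m|z|^{-k})\quad(1\le k\le4),\qquad
\partial^kg_i(z)=O(|z|^{-k})\quad(1\le k\le3).
\end{equation}
By continuity these bounds persist when some, but not all, of the $z_j$
vanish.

We also need a lower bound on variances. Let $\phi$ be local for $\Gamma$.
Given the labels outside a set of pairwise nonadjacent sites, the labels in
the set are independent and $\phi$ is additive in them. As the sites can be
partitioned into $d+1$ such sets,
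\begin{equation}\label{varlow}
\Var(\phi(X))\ge\frac1{d+1}\sum_u\E\bigl[\Var(\phi(X)\mid X_{u'},\,u'\ne u)\bigr].
\end{equation}
Taking $\phi=f\cdot N$ and using \eqref{ellip}, we get
\begin{equation}\label{convex}
f^T\Cov(N)f\ge c\|f\|_2^2\quad\mbox{for $f\perp\one$, provided all
$z_j\asymp|z|/m$.}
\end{equation}

\begin{lemma}\label{saddle}
The function $\Xi(z)/\prod_jz_j$ has a minimizer, unique up to scaling, which
we call the saddle. There $\E[N]=\one$ and $z_j\asymp|z|/m$. If
$\Sigma=\Cov(N)$ at the saddle, $A=(\Sigma+J/m)^{-1}$ and
$D=\det(\Sigma+J/m)$, then
\[
cI\le A\le CI,\qquad A_{jk}=\delta_{jk}+O(1/m),\qquad D\asymp1 .
\]
\end{lemma}

\pf With $z_j=e^{h_j}$, the function $F(z)-\sum_jh_j$ has gradient
$\E[N]-\one$ and Hessian
\begin{equation}\label{hess}
\Cov(N_j,N_k)=\delta_{jk}\E[N_j]+z_jz_k\partial_j\partial_kF(z).
\end{equation}
On $\one^\perp$ it is strictly convex by \eqref{varlow}, and it tends to
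infinity because $\Xi(z)\ge e^{\min H}\max_jz_j^m$. So the saddle exists, and
summing \eqref{ellip} over $u$ gives $z_j\asymp|z|/m$ there. By
\eqref{derivs} and \eqref{hess} we have $\Sigma+J/m=I+E$, where the entries of
$E$ are $O(1/m)$, and $I+E\ge cI$ by \eqref{convex}. The claims follow from
$A=I-E+EAE$ and $\log D=\tr E+O(\tr E^2)$. \bbox

\subsection{Removing one site}
For a system of size $m$ define
\[
Z=\sum_{x\ {\rm bijective}}e^{H(x)},\qquad
G=\frac{m!}{m^m}\,D^{-1/2}\min_z\frac{\Xi(z)}{\prod_jz_j},\qquad R=\frac ZG .
\]
For $H=\theta y$ we have
$R=\E[e^{\theta Y}]e^{-\Lambda(\theta)}D(\theta)^{1/2}$, so our goal is to
show that $\log R=O(1/m)$.

Fixing $x_u=i$, and then deleting the site $u$ and the label $i$, leaves a
system of size $m-1$ with the same $d$ and $L$. Denote its quantities by
$Z_i,G_i,R_i,D_i$. Its generating polynomial is $\Xi_i$ restricted to $z_i=0$.
Clearly $Z=\sum_iZ_i$, and the next lemma says that $G$ nearly obeys the same
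recursion.

\begin{lemma}\label{step}
For $m\ge2$ we have $G_i/G\asymp1/m$ and $\log(\sum_iG_i/G)=O(m^{-2})$.
\end{lemma}

\pf For bounded $m$, both $G$ and $G_i$ are within constant factors of
$e^{\max H}$, so assume that $m$ is large. Let $z^*$ be the saddle with
$|z^*|=m$. Adding $\sum_{u'}\log z^*_{x_{u'}}$ and a constant to $H$
multiplies $G$ and all $G_i$ by a common factor. It rescales each variable
$z_j$ by $z_j^*\asymp1$, so all the estimates above remain valid. We may
therefore assume that $\one$ is the saddle and that $\Xi(\one)=1$.

In what follows, functions without an argument are evaluated at $\one$. Thus
$\nabla F=\one$ and $\Sigma=I+\kappa$, where $\kappa=\nabla^2F$. Fix $i$, let
$e_i$ be the $i$th coordinate vector, and put
\[
b=\nabla p_i/p_i=e_i+\nabla g_i .
\]
Then $b\perp\one$, since $p_i(\cdot)$ is homogeneous of degree zero. Let $z$
be the saddle of the smaller system, extended by $z_i=0$ and normalized by
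$|z|=m-1$, and write $w=z-\one$. By definition,
\begin{equation}\label{ratio}
\log\frac{G_i}G=(m-1)\log\frac m{m-1}
+\Bigl(F(z)+g_i(z)-\sum_{j\ne i}\log z_j\Bigr)-\frac12\log\frac{D_i}D .
\end{equation}
The first term is $1-1/(2m)+O(m^{-2})$. We compute the other two to the same
accuracy.

\medskip\noindent{\it The new saddle.} Regard the expression in parentheses in
\eqref{ratio} as a function of the variables $h_j=\log z_j$, $j\ne i$. Its
gradient at $h=0$ has entries
$\partial_j(F+g_i)(\one-e_i)-1=O(1/m)$, by \eqref{derivs}. Its minimizer $h$
with $\sum_jh_j=0$ has bounded entries by Lemma \ref{saddle}, so
\eqref{convex} applies on the segment from $0$ to $h$ and yields
$c\|h\|_2^2\le Cm^{-1/2}\|h\|_2$. Hence $\|h\|_1=O(1)$, and so
$\|w\|_1=O(1)$.

Taylor's formula and \eqref{derivs} now turn the saddle equations into
\[
1/z_j=\partial_j(F+g_i)(z)=1+(\kappa w)_j+b_j+O(m^{-2}),\qquad j\ne i .
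\]
Thus $w_j=O(1/m)$ for $j\ne i$, and the vector $\epsilon=\Sigma w+b$ satisfies
$\epsilon_j=O(m^{-2})$ for $j\ne i$. As $w_i=-1$, we also have
$\epsilon_i=O(1/m)$. Since $\one\cdot w=-1$ and $A\one=\one$,
\begin{equation}\label{w}
w=A(\epsilon-b)-\one/m,\qquad\epsilon\perp\one,\qquad\|\epsilon\|_1=O(1/m).
\end{equation}

\noindent{\it The new minimum.} Up to $O(m^{-2})$, the expression in
parentheses in \eqref{ratio} equals
\begin{align}
&\log p_i+\one\cdot w+\tfrac12w^T\kappa w+(b-e_i)\cdot w
-\sum_{j\ne i}\bigl(w_j-\tfrac12w_j^2\bigr)\nonumber\\
&\qquad=\log p_i-\tfrac12+\tfrac12w^T\Sigma w+b\cdot w
=\log p_i-\tfrac12-\tfrac12b^TAb+\tfrac12\epsilon^TA\epsilon,\label{value}
\end{align}
and $\epsilon^TA\epsilon=O(m^{-2})$.

\medskip\noindent{\it The new determinant.} Let $M$ be $\Sigma+J/m$ with row
and column $i$ deleted. Then $M\ge cI$, $\det M=DA_{ii}$, and
$(M^{-1})_{jk}=A_{jk}-A_{ji}A_{ik}/A_{ii}=A_{jk}+O(m^{-2})$. By \eqref{hess},
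$D_i$ is the determinant of the matrix with entries
\[
\delta_{jk}+z_jz_k\,\partial_j\partial_k(F+g_i)(z)+\frac1{m-1},\qquad j,k\ne i .
\]
Write this matrix as $M+E$, and put
$F_{jkl}=\partial_j\partial_k\partial_lF$. By \eqref{derivs},
\[
E_{jk}=(w_j+w_k)\kappa_{jk}+\sum_lF_{jkl}w_l+\partial_j\partial_kg_i+\frac1{m^2}+O(m^{-3}).
\]
In particular $E_{jk}=O(m^{-2})$ and $\tr E^2=O(m^{-2})$, so
\[
\log(D_i/D)=A_{ii}-1+\sum_{j,k\ne i}A_{jk}E_{jk}+O(m^{-2}).
\]
We evaluate the sum up to $O(m^{-2})$, using $\sum_k|A_{jk}|=O(1)$. Put
$\beta_j=(A\kappa)_{jj}=1-A_{jj}-1/m$. The first term of $E_{jk}$ contributes
$2\sum_{j\ne i}\beta_jw_j=2\beta\cdot w+2\beta_i$. For the next three terms
the restriction $j,k\ne i$ may be dropped, and the last of them contributes
$\one^TA\one/m^2=1/m$. Define a vector $\ell$, which does not depend on $i$,
by
\[
\ell_l=2\beta_l+\sum_{j,k}A_{jk}F_{jkl}=O(1/m).
\]
The second derivatives of $F$ are homogeneous of degree $-2$, so
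$\sum_lF_{jkl}=-2\kappa_{jk}$ and $\ell\cdot\one=0$. By \eqref{w},
$\ell\cdot w=-\ell^TAb+O(m^{-2})$. Collecting terms,
\begin{equation}\label{det}
\log(D_i/D)=1-A_{ii}-\frac1m-\ell^TAb+\tr(A\nabla^2g_i)+O(m^{-2}).
\end{equation}

\noindent{\it The cancellation.} Substituting \eqref{value} and \eqref{det}
in \eqref{ratio} gives
\[
\log\frac{G_i}{p_iG}
=\frac12\Bigl(\ell^TAb+A_{ii}-b^TAb-\tr(A\nabla^2g_i)\Bigr)+O(m^{-2}).
\]
The right side is $O(1/m)$, because the entries of $b-e_i$ are $O(1/m)$. As
$p_i\asymp1/m$, the first claim follows. Moreover
$\nabla^2p_i/p_i=bb^T-e_ie_i^T+\nabla^2g_i$, so on exponentiating,
\[
\frac{G_i}G=p_i+\frac12\ell^TA\nabla p_i-\frac12\tr(A\nabla^2p_i)+O(m^{-3}).
\]
Neither $A$ nor $\ell$ depends on $i$, and $\sum_ip_i(\cdot)$ is identically
one. The two middle terms therefore sum to zero over $i$, which proves the
second claim. \bbox

\subsection{The moment generating function}
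\noindent{\it Proof of Theorem \ref{thm}(a):} The identity $Z=\sum_iZ_i$ and
Lemma \ref{step} give
\begin{equation}\label{rec}
\log R=\log\sum_i\nu_iR_i+O(m^{-2})
\end{equation}
for a probability vector $\nu$ with $\nu_i\asymp1/m$.

First suppose that $\Gamma$ has no edges. Up to an additive constant, which
does not affect $R$, we then have $H(x)=\sum_u\log W_{ux_u}$ for a matrix $W$
with entries in $[1,e^L]$, and $Z$ is the permanent of $W$. At the saddle the
matrix $P=(\alpha_uW_{uj}z_j)$, with $\alpha_u=1/(Wz)_u$, is doubly
stochastic, and
\[
G=\frac{m!}{m^m}\,\frac{\det(I-P_0^TP_0)^{-1/2}}{\prod_u\alpha_u\prod_jz_j},
\qquad P_0=P-J/m .
\]
The vector $\alpha$ is the saddle for $W^T$. It follows that $R(W)=R(W^T)$.

Let $\omega_m$ be the supremum of $|\log R(W)-\log R(W')|$ over $m\times m$
matrices with entries in $[1,e^L]$ that differ in a single row. By
transposition it is also the supremum over matrices differing in a single
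column, and $\omega_1=0$. Let $W,W'$ differ in row $u$, and apply \eqref{rec}
to both at the site $u$, with weights $\nu,\nu'$. The numbers $R_i$ are the
same for both, since they belong to the same minors. Any two of these minors
differ, after reordering, in a single column. So the numbers $\log R_i$ lie in
an interval of length $\omega_{m-1}$.

For $0\le s\le1$ let $\nu(s)$ be the probability vector proportional to
$\nu_iR_i^s$, and define $\nu'(s)$ likewise. Their entries have bounded
ratios, so their total variation distance is at most $1-c$. Since
\[
\log\sum_i\nu_iR_i=\int_0^1\sum_i\nu_i(s)\log R_i\,ds,
\]
we obtain $\omega_m\le(1-c)\omega_{m-1}+Cm^{-2}$, and hence
$\omega_m=O(m^{-2})$. As $R(J)=1$, replacing the rows of $W$ by rows of ones,
one at a time, gives $|\log R(W)|\le m\omega_m=O(1/m)$.

For a general system of size $n$, choose $m\ge n/(d+1)$ pairwise nonadjacent
sites and remove all the others, one at a time. Every system reached at the
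end has no edges, so \eqref{rec} yields
\[
|\log R|\le\frac Cm+\sum_{k>m}\frac C{k^2}=O(1/n).
\]
This proves \eqref{mgf}, in fact for $|\theta|\le2\Theta$. The bounds on $D$
are in Lemma \ref{saddle}, and the tail bound follows from Markov's
inequality. \bbox

\subsection{Tail probabilities}
We need two further estimates, one on the dependence on $\theta$ and one on
characteristic functions.

\begin{lemma}\label{smooth}
For $|\theta|\le2\Theta$ we have $|\Lambda'''(\theta)|\le C\Lambda''(\theta)$
and $|(\log D)'(\theta)|\le C$.
\end{lemma}

\pf Let $h(\theta)\perp\one$ be the minimizer in \eqref{Psi}, which is smooth
by the implicit function theorem. Let $X$ have the law $\mu_z$ for
$H=\theta y$ and $z_j=e^{h_j(\theta)}\asymp1$, and let $X'$ have independent
uniform coordinates. Any $(\Gamma,O(1))$-local function $\phi$ can be written
as
\begin{equation}\label{decomp}
\phi=\E[\phi(X')]+\sum_u\phi_u,\qquad
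\phi_u(x)=\E\bigl[\phi(X'_{<u},x_{\ge u})-\phi(X'_{\le u},x_{>u})\bigr],
\end{equation}
where $\phi_u$ is bounded and depends only on the window of $u$. By Jensen's
inequality, $\E[\phi_u(X')^2]$ is at most the mean square change in $\phi(X')$
when coordinate $u$ is resampled. Both quantities involve only one window, so
\eqref{ellip} gives
$\E[\phi_u(X)^2]\le C\E[\Var(\phi(X)\mid X_{u'},u'\ne u)]$. By Lemma \ref{cum}
and \eqref{varlow}, the third cumulant therefore satisfies
\begin{equation}\label{third}
|\kappa_3(\phi(X))|\le C\sum_u\E|\phi_u(X)|^3\le C\sum_u\E[\phi_u(X)^2]
\le C\Var(\phi(X)).
\end{equation}

Put $\tilde y=y+h'(\theta)\cdot N$. The derivative in $\theta$ of the mean of
a fixed function of $X$ is its covariance with $\tilde y$. From $\E[N]=\one$
we get $\Cov(N,\tilde y)=0$, that is, $h'=-A\Cov(N,y)$. Lemma \ref{cum} and
\eqref{decomp} give $\Cov(N_j,y)=O(1)$, so $h'$ has bounded entries and
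$\tilde y$ is $(\Gamma,O(1))$-local. Using $\Cov(N,\tilde y)=0$ again,
\[
\Lambda'=\E[y],\qquad\Lambda''=\Var(\tilde y),\qquad\Lambda'''=\kappa_3(\tilde y),
\]
and \eqref{third} proves the first claim.

The matrix $\Sigma'$ is the derivative of \eqref{hess} when $H$ is perturbed
in the direction $\tilde y$ with $z$ fixed. The first term of \eqref{hess} has
derivative zero, and the second has derivative $O(1/n)$ by Lemma \ref{cum}.
Hence $(\log D)'=\tr(A\Sigma')=O(1)$. \bbox

Let $\PP_\theta$ be the law on $S_n$ with density proportional to
$e^{\theta Y}$. The next proof starts from the familiar device of conditioning
on everything except a family of disjoint exchanges.

\begin{lemma}\label{char}
For $|\theta|\le\Theta$ and all real $s$,
$|\E_\theta[e^{{\rm i}sY}]|\le2e^{-cnq(s)}$.
\end{lemma}

\pf By decreasing $c$ we may assume that $n$ is large. Write $q=q(s)$. The
change in $Y$ on exchanging the labels of a pair of sites is at most $2K$ in
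absolute value. It depends only on the labels in the union of their two
windows, which we call the support of the pair.

Let $\gamma$ have law $\PP_\theta$, and independently draw
$k=\lfloor\eta n\rfloor$ independent uniform pairs of sites, where
$\eta\le1/(4d+4)$ is a small constant. Keep the $l$th pair if its support
misses the supports of all earlier pairs. Let $\Delta_l$ be the change caused
by the $l$th exchange, and put $\xi_l=1-\cos(s\Delta_l)$ if that pair is kept
and $\xi_l=0$ otherwise. Given the pairs and the orbit of $\gamma$ under the
kept exchanges, $Y$ is a constant plus a sum of independent two point
variables, with gaps $|\Delta_l|$ and probabilities bounded below. Therefore
\begin{equation}\label{xi}
|\E_\theta[e^{{\rm i}sY}]|\le\E\exp\Bigl(-c\sum_{l\le k}\xi_l\Bigr).
\end{equation}

Reveal the pairs in order, each with the labels on its support. Let
$\mathcal F_l$ be the information after $l$ steps, and call the sites and
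labels seen so far used. At least $n/2$ of each remain unused. Given
$\mathcal F_l$, each injective assignment of unused labels to a given set of
$r\le2d+2$ unused sites has probability $\asymp n^{-r}$, since any two such
assignments are related by a bounded number of exchanges of unused labels.

A pattern is a pair of sites together with an injective labelling of its
support. Give it a mass equal to its probability for a uniform pair and a
uniform permutation, multiplied by its value of $1-\cos(s\Delta)$. The total
mass is $q$. Let $q_l$ be the mass of the patterns that involve no site or
label used in the first $l$ steps. Then
\[
\E[\xi_l\mid\mathcal F_{l-1}]\ge cq_{l-1},\qquad
\E[q_{l-1}-q_l\mid\mathcal F_{l-1}]\le\frac{Cq}n,\qquad
0\le q_{l-1}-q_l\le\frac Cn .
\]
The first bound follows from the previous paragraph. The second holds because
each unused site or label becomes used with conditional probability $O(1/n)$,
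and the third because the patterns involving a given site or label have mass
$O(1/n)$.

The last two bounds give $\E[e^{n(q-q_k)}]\le e^{Ckq}$, so
$\PP(q_k<q/2)\le e^{-nq/4}$ when $\eta$ is small. By the first, the part of
the expectation in \eqref{xi} on which $q_k\ge q/2$ is at most $e^{-cqk}$.
Adding the two estimates completes the proof. \bbox

\noindent{\it Proof of Theorem \ref{thm}(b) and (c):} By Lemma \ref{smooth},
$\Lambda''\asymp\Lambda''(0)$ on $[-2\Theta,2\Theta]$. If $\Lambda''(0)$ were
bounded along a subsequence, then by part (a) so would be
$\E\exp(\pm\Theta(Y-\Lambda'(0)))$, and hence $\sigma^2$. Thus $v\to\infty$.
Put $W=Y-t$. For fixed real $\lambda$, part (a) and Lemma \ref{smooth} give
\[
\log\E_\theta[e^{\lambda W/\sqrt v}]
=\Lambda\Bigl(\theta+\frac\lambda{\sqrt v}\Bigr)-\Lambda(\theta)
-\frac{\lambda\Lambda'(\theta)}{\sqrt v}+o(1)\to\frac{\lambda^2}2 .
\]
So under $\PP_\theta$ the variable $W/\sqrt v$ converges, with all its
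moments, to the standard normal. The case $\theta=0$ shows that
$\Lambda''(0)\sim\sigma^2$, and hence $v\asymp\sigma^2$.

The random transposition walk on $S_n$, with the two sites chosen
independently, has spectral gap $2/n$ \citep{ds}. That is,
$\sigma^2\le n\E[\Delta^2]/4$. Since $|\Delta|\le2K$, it follows that
$nq(s)\ge cs^2v$ for $|s|\le\pi/(2K)$. Let
$\chi(s)=\E_\theta[e^{{\rm i}sW}]$. Lemma \ref{char} and dominated convergence
yield
\begin{equation}\label{L1}
\int_{|s|\le T\sqrt v}\bigl|\chi(s/\sqrt v)-e^{-s^2/2}\bigr|\,ds\to0
\end{equation}
for $T=\pi/(2K)$. Under the first hypothesis in (c), Lemma \ref{char} extends
\eqref{L1} to every fixed $T$. Under the second it extends it to $T=\pi$, and
Fourier inversion gives $\PP_\theta(W=0)\sim(2\pi v)^{-1/2}$. Together with
\eqref{mgf} this proves \eqref{lattice}.

For the tail we have
\[
\PP(Y\ge t)=\E[e^{\theta Y}]\,e^{-\theta t}\,\E_\theta[e^{-\theta W}\one(W\ge0)].
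\]
By \eqref{mgf}, it remains to compare the last factor with
$e^{\theta^2v/2}(1-\Phi(\theta\sqrt v))$, which is its value for a centered
normal variable of variance $v$. Passing to subsequences, we may assume that
$\theta\to\theta_\infty$ and that $\theta\sqrt v$ has a limit in $[0,\infty]$.
If that limit is finite, the ratio of the two tends to one by the normal
convergence above.

Suppose then that $\theta\sqrt v\to\infty$, so that the normal value is
asymptotic to $1/(\theta\sqrt{2\pi v})$. By \cite{gv}, for each $\lambda>0$
there are continuous integrable functions
$g_-(x)\le e^{-x}\one(x\ge0)\le g_+(x)$, whose transforms
$\hat g_\pm(s)=\int g_\pm(x)e^{-{\rm i}sx}dx$ vanish for $|s|>2\pi/\lambda$,
with
\[
\hat g_-(0)=\frac\lambda{e^\lambda-1}\ge e^{-\lambda},\qquad
\hat g_+(0)=\frac\lambda{1-e^{-\lambda}}\le e^\lambda .
\]
Take $\lambda>2\pi\theta_\infty/T$, where $T$ satisfies \eqref{L1}. Then
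\[
\theta\sqrt{2\pi v}\;\E_\theta[g_\pm(\theta W)]
=\frac1{\sqrt{2\pi}}\int\hat g_\pm\Bigl(\frac s{\theta\sqrt v}\Bigr)\chi(s/\sqrt v)\,ds
\to\hat g_\pm(0),
\]
because for large $n$ the integrand vanishes outside $|s|\le T\sqrt v$. Hence
$\limsup|\epsilon_n|\le2\pi\theta_\infty/T$. The choice $T=\pi/(2K)$ proves
(b), and letting $T\to\infty$ proves the remaining claim of (c). \bbox

\begin{thebibliography}{99}
\bibitem[Adamczak et al.(2020)]{aps}
Adamczak, R., Polaczyk, B. and Strzelecki, M. (2020). Modified log-Sobolev
inequalities, Beckner inequalities and moment estimates. arXiv:2007.10209.

\bibitem[Albert(2018)]{albert}
Albert, M. (2018). Concentration inequalities for randomly permuted sums.
arXiv:1805.03579.

\bibitem[Bahadur and Ranga Rao(1960)]{br}
Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean.
{\it Ann. Math. Statist.} {\bf 31}, 1015--1027.

\bibitem[Barvinok and Samorodnitsky(2011)]{bs}
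Barvinok, A. and Samorodnitsky, A. (2011). Computing the partition function
for perfect matchings in a hypergraph. {\it Combin. Probab. Comput.} {\bf 20},
815--835.

\bibitem[Bercu et al.(2024)]{bbr}
Bercu, B., Bonnefont, M. and Richou, A. (2024). Sharp large deviations and
concentration inequalities for the number of descents in a random permutation.
{\it J. Appl. Probab.} {\bf 61}.

\bibitem[Chatterjee(2007)]{chatterjee}
Chatterjee, S. (2007). Stein's method for concentration inequalities.
{\it Probab. Theory Related Fields} {\bf 138}, 305--321.

\bibitem[Chen et al.(2013)]{cfs}
Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to
moderate deviations. {\it Ann. Probab.} {\bf 41}, 262--293.

\bibitem[Diaconis and Shahshahani(1981)]{ds}
Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with
random transpositions. {\it Z. Wahrsch. Verw. Gebiete} {\bf 57}, 159--179.

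\bibitem[Divoux and Wang(2026)]{dw}
Divoux, A. and Wang, S. (2026). The maximum number of Hamiltonian cycles in
tournaments. arXiv:2610.23755.

\bibitem[Georgii(2011)]{georgii}
Georgii, H.-O. (2011). {\it Gibbs Measures and Phase Transitions}, 2nd ed.
De Gruyter, Berlin.

\bibitem[Goldstein and I\c{s}lak(2014)]{gi}
Goldstein, L. and I\c{s}lak, \"U. (2014). Concentration inequalities via zero
bias couplings. {\it Statist. Probab. Lett.} {\bf 86}, 17--23.
arXiv:1304.5001.

\bibitem[Graham and Vaaler(1981)]{gv}
Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions for the
Fourier transform. {\it Trans. Amer. Math. Soc.} {\bf 265}, 283--302.

\bibitem[Gurvits(2008)]{gurvits}
Gurvits, L. (2008). Van der Waerden/Schrijver--Valiant like conjectures and
stable (aka hyperbolic) homogeneous polynomials: one theorem for all.
{\it Electron. J. Combin.} {\bf 15}, R66.

\bibitem[Hoeffding(1951)]{hoe51}
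Hoeffding, W. (1951). A combinatorial central limit theorem.
{\it Ann. Math. Statist.} {\bf 22}, 558--566.

\bibitem[Irving and Omar(2024)]{io}
Irving, J. and Omar, M. (2024). Revisiting the R\'edei--Berge symmetric
functions via matrix algebra. arXiv:2412.10572.

\bibitem[Liebenau and Wormald(2024)]{lw}
Liebenau, A. and Wormald, N. (2024). Asymptotic enumeration of graphs by
degree sequence, and the degree sequence of a random graph.
{\it J. Eur. Math. Soc.} {\bf 26}, 1--40.

\bibitem[McCullagh(2014)]{mccullagh}
McCullagh, P. (2014). An asymptotic approximation for the permanent of a
doubly stochastic matrix. {\it J. Stat. Comput. Simul.} {\bf 84}, 404--414.
arXiv:1205.5723.

\bibitem[Mukherjee(2016)]{mukherjee}
Mukherjee, S. (2016). Estimation in exponential families on permutations.
{\it Ann. Statist.} {\bf 44}, 853--875.

\bibitem[Robinson(1982)]{robinson}
Robinson, J. (1982). Saddlepoint approximations for permutation tests and
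confidence intervals. {\it J. Roy. Statist. Soc. Ser. B} {\bf 44}, 91--101.

\bibitem[Skovgaard(1987)]{skovgaard}
Skovgaard, I. M. (1987). Saddlepoint expansions for conditional distributions.
{\it J. Appl. Probab.} {\bf 24}, 875--887.
\end{thebibliography}
\end{document}
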